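# An explicit projection algorithm with an optimal operator-independent rate for split monotone operator equations in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give hybrid and shrinking projection algorithms for the split common solution problem for monotone operator equations. Each iteration evaluates one cost operator once, without an implicit equation, a line search or an estimate of any constant. For a consistent problem and an index control with bounded gaps, the iterates converge strongly to the solution nearest to the initial point whenever the cost operators are maximal monotone with full domain. Neither cocoercivity nor continuity is needed. Suppose in addition that the solution sets of the individual equations have nonempty interiors and are linearly regular, as happens under Slater's condition. Then the error is $O(n^{-1/2})$, uniformly over all cost operators with these solution sets. For large $n$, our dimension-free bound is optimal up to an absolute factor among deterministic methods, even those that use resolvents.

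*2020 Mathematics Subject Classification.* 47H05, 47J25, 90C25, 90C60.

*Key words and phrases.* Hilbert space, monotone operator, hybrid projection method, rate of convergence.

## 1. Introduction

This paper deals with the split common solution problem for monotone operator equations (SCSP-MOE). The task is to find a point of the set $\Xi$ described by the following assumptions.

- **(O1)** For $i\in J=\{0,1,\dots,N\}$, $H_i$ is a real Hilbert space and $f_i\in H_i$.
- **(O2)** Each cost operator $F_i:H_i\to2^{H_i}$ is maximal monotone, and $F_i(w)\ne\emptyset$ for all $w\in H_i$.
- **(O3)** The transfer mappings $L_i:H_0\to H_i$ are bounded and linear, and $L_0=I$.
- **(O4)** $\Xi:=\bigcap_{i\in J}L_i^{-1}(S_i)\neq\emptyset$, where $S_i=\{w\in H_i: f_i\in F_i(w)\}$.

Assumption (O2) covers all monotone hemicontinuous mappings $H_i\to H_i$ and the subdifferentials of all continuous convex functions on $H_i$.

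Ha, Tuyen and Huyen [10] studied this problem for single-valued cocoercive $F_i$. Under the same hypothesis, Huyen, Ha and Tuyen [12] considered the step

$$y_n=x_n+\sum_{t=1}^k\varrho_{t,n}(x_{n+1-t}-x_{n-t}),\qquad z_n+L_i^*\big(F_i(L_iz_n)-f_i\big)=y_n,\tag{1.1}$$

where the coefficients $\varrho_{t,n}$ are bounded and $i=c(n)$ is given by an index control mapping. They inserted the half-space $\{a:\|z_n-a\|\le\|y_n-a\|\}$ into the hybrid method of Haugazeau [11, 2] and into the shrinking method of [18]. Their Theorems 3.1 and 3.2 state that $x_n\to P_\Xi(x_0)$.

This approach requires solving a nonlinear equation at every iteration. It can also converge to a non-solution when the operators are only monotone (Example 4.1). Even for cocoercive operators, its speed cannot be bounded in terms of the sets $S_i$ (Example 4.2).

Other strongly convergent methods treat general monotone operators through resolvents or warped resolvents [1, 6, 7]. Among explicit methods for a single operator, Bruck's regularized iteration [5] needs a boundedness hypothesis, and the method of Bello Cruz and Iusem [4] uses a line search.

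The closest result on rates is due to Pang [15, Theorem 4.8]. He obtained $O(n^{-1/2})$ for Haugazeau's method under a linear metric inequality, which requires the deepest available cut at $x$ to have depth at least a fixed multiple of $\operatorname{dist}(x,\Xi)$. Cuts produced by monotone operators need not have this property, even when $\Xi$ is a half-line. If an interior point is known, deeper cuts can be found by a line search towards it [19]. For a single convex body given by a separation oracle, Dadush, Hojny, Huiberts and Weltge [8] minimize a Lipschitz convex function to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ calls. Applied to $\|\cdot-x_0\|^2$, their bound gives $O(n^{-1/4})$ for the distance to the projection.

These results lead to two questions.

- **(Q1)** Can $P_\Xi(x_0)$ be found under (O1)–(O4) with a single operator evaluation per iteration?
- **(Q2)** Can the same algorithm have a rate that depends on the cost operators only through the sets $S_i$, and what is the best such rate?

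We answer (Q1) affirmatively in Theorem 3.1. Under two geometric conditions on the sets $S_i$, Theorems 3.2 and 3.4 answer (Q2). The idea is to replace the inertial term of (1.1) by a small displacement in the output space $H_i$, whose direction is learned from the normalized residuals of $F_i$. The direction is updated by Zinkevich's online gradient step [20], and interior balls are used as in the perceptron argument [14].

Section 2 collects the tools. Section 3 contains the two algorithms, their analysis and the lower bound. Section 4 compares them with (1.1) on two examples.

## 2. Preliminaries

Let $H$ be a real Hilbert space. Strong and weak convergence are written $\to$ and $\rightharpoonup$. For a nonempty closed convex set $C\subset H$, the metric projection $P_C$ is nonexpansive, and $P_C(x)$ is the unique point of $C$ satisfying

$$\langle x-P_C(x),\,b-P_C(x)\rangle\le0\qquad\forall b\in C.\tag{2.1}$$

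**Definition 2.1.** An operator $G:H\to2^H$ is *monotone* if $\langle g-b,w-a\rangle\ge0$ for all $(w,g),(a,b)\in\operatorname{gra}G$. It is *maximal monotone* if, in addition, its graph is not properly contained in the graph of a monotone operator.

The zero set of a maximal monotone operator is closed and convex [3]. Hence $S_i$ and $\Xi$ are closed and convex, and therefore weakly closed.

For a continuous convex function $\varphi:H\to\mathbb R$, the point $\operatorname{prox}_\varphi(y)$ is the unique minimizer $z$ of $\varphi+\frac12\|\cdot-y\|^2$. It is characterized by $y-z\in\partial\varphi(z)$. The operator $F=I-\operatorname{prox}_\varphi$ vanishes exactly on $\operatorname{Argmin}\varphi$. It is $1$-cocoercive, that is, $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2$; see [3].

**Lemma 2.1** (Rockafellar [17]). *If $G$ is maximal monotone with full domain, then every point has a neighbourhood whose image under $G$ is bounded.*

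The next lemma detects a zero of $G$ from the directions of its values alone. Its hypothesis is a normalized analogue of Goldstein's approximate stationarity [9]. The operator need not be bounded on bounded sets. We write $\operatorname{avg}_j$ for the arithmetic mean over a finite family.

**Lemma 2.2.** *Let $G$ be maximal monotone with full domain, and let $y_s\rightharpoonup y$. For each $s$, let $(w_{s,j},g_{s,j})_j$ be a finite nonempty family in $\operatorname{gra}G$ with $g_{s,j}\ne0$, and put $u_{s,j}=g_{s,j}/\|g_{s,j}\|$. If*

$$\varepsilon_s:=\max_j\|w_{s,j}-y_s\|\to0\qquad\text{and}\qquad\|\operatorname{avg}_ju_{s,j}\|\to0,$$

*then $0\in G(y)$.*

*Proof.* The sequence $\{y_s\}$ is bounded. Hence, for every $a\in H$,

$$|\operatorname{avg}_j\langle u_{s,j},w_{s,j}-a\rangle|\le\|\operatorname{avg}_ju_{s,j}\|\,\|y_s-a\|+\varepsilon_s\to0.\tag{2.2}$$

By Lemma 2.1, $G$ is bounded on a closed ball of some radius $\rho>0$ about $0$. Choose $b_{s,j}\in G(\rho u_{s,j})$. The points $w_{s,j}$ are bounded, so monotonicity gives a constant $K>0$, independent of $s$ and $j$, such that

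$$\langle g_{s,j},w_{s,j}-\rho u_{s,j}\rangle\ge\langle b_{s,j},w_{s,j}-\rho u_{s,j}\rangle\ge-K.$$

Thus $\langle u_{s,j},w_{s,j}\rangle\ge\rho-K/\|g_{s,j}\|$. By (2.2) with $a=0$, the numbers $m_s=\operatorname{avg}_j\|g_{s,j}\|^{-1}$ satisfy $\liminf_s m_s\ge\rho/K>0$.

Now take $(a,b)\in\operatorname{gra}G$. Monotonicity gives $\langle b,w_{s,j}-a\rangle/\|g_{s,j}\|\le\langle u_{s,j},w_{s,j}-a\rangle$. Averaging and dividing by $m_s$, we get

$$\langle b,y_s-a\rangle-\|b\|\varepsilon_s\le m_s^{-1}\operatorname{avg}_j\langle u_{s,j},w_{s,j}-a\rangle\to0.$$

Hence $\langle0-b,y-a\rangle\ge0$ for all $(a,b)\in\operatorname{gra}G$, and maximality yields $0\in G(y)$. ∎

## 3. Main results

Assume (O1)–(O4). As in [12], an *index control mapping* is a mapping $c:\{0,1,2,\dots\}\to J$ that takes each value with bounded gaps. We fix such a mapping and an integer $M$ with

$$\{c(n),c(n+1),\dots,c(n+M-1)\}=J\qquad\forall n\ge0.$$

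In particular, $N+1\le M$. For an initial point $x_0$, put

$$x_\star=P_\Xi(x_0),\qquad D=\|x_0-x_\star\|,\qquad\lambda=\max\{1,\|L_1\|,\dots,\|L_N\|\}.$$

The numbers $M$, $D$ and $\lambda$ are used only in the analysis.

### 3.1. Hybrid projection algorithm

**Algorithm 1.**

**Step 1.** Choose $x_0\in H_0$. Set $\delta_0=1$, $Z_0=\emptyset$, $v_{j,0}=0\in H_j$ for all $j\in J$, and $n=0$.

**Step 2.** With $i=c(n)$, compute
$$w_n=L_ix_n+\delta_nv_{i,n}$$
and take any $g_n\in F_i(w_n)-f_i$. Put $u_n=g_n/\|g_n\|$ if $g_n\ne0$, and $u_n=0$ otherwise.

**Step 3.** Compute $x_{n+1}=P_{\mathcal A_n\cap\mathcal B_n}(x_0)$, where
$$\mathcal A_n=\{a\in H_0:\langle u_n,L_ia-w_n\rangle\le0\},\qquad\mathcal B_n=\{b\in H_0:\langle x_0-x_n,b-x_n\rangle\le0\}.$$

**Step 4.** Keep $v_{j,n+1}=v_{j,n}$ for $j\neq i$, and set
$$v_{i,n+1}=\frac{v_{i,n}-\sqrt{\delta_n}\,u_n}{\max\{1,\|v_{i,n}-\sqrt{\delta_n}\,u_n\|\}}.$$

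**Step 5.** Put $Z=Z_n\cup\{i\}$ if $u_n=0$, and $Z=\emptyset$ otherwise. If $Z=J$ or $n+1\ge\delta_n^{-3}$, set $\delta_{n+1}=\delta_n/2$ and $Z_{n+1}=\emptyset$. Otherwise set $\delta_{n+1}=\delta_n$ and $Z_{n+1}=Z$.

**Step 6.** Increase $n$ by one and return to Step 2.

Step 3 is a projection onto the intersection of at most two half-spaces, which has a closed form [6, Lemma 4.6]. Step 4 is a projection onto the unit ball of $H_i$, so $\|v_{i,n}\|\le1$ throughout.

We call iteration $n$ *active* if $u_n\ne0$ and *idle* otherwise. We write

$$d_n=\|x_{n+1}-x_n\|,\qquad\Delta_n=D^2-\|x_n-x_0\|^2.$$

**Proposition 3.1.** *Algorithm 1 is well defined and has the following properties.*

1. *For all $n$,*
$$\|x_n-x_\star\|^2\le\Delta_n\le D^2,\qquad d_n^2\le\Delta_n-\Delta_{n+1}.\tag{3.1}$$
2. *An idle iteration changes neither $x_n$ nor any $v_{j,n}$, and it has $w_n\in S_{c(n)}$.*
3. *Let $n$ be active, $i=c(n)$ and $\eta=\sqrt{\delta_n}$. For every $z\in H_i$ with $\|z\|\le1$,*
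$$\|v_{i,n+1}-z\|^2\le\|v_{i,n}-z\|^2+2\eta\langle u_n,z\rangle+\eta^2+\frac{2\lambda}{\eta}d_n.\tag{3.2}$$

*Proof.* Monotonicity of $F_{c(n)}$ gives

$$\langle u_n,q-w_n\rangle\le0\qquad\forall q\in S_{c(n)},\tag{3.3}$$

so $\Xi\subset\mathcal A_n$. We have $\Xi\subset\mathcal B_0=H_0$. If $\Xi\subset\mathcal B_n$, then $x_{n+1}$ exists, and (2.1) gives $\Xi\subset\mathcal A_n\cap\mathcal B_n\subset\mathcal B_{n+1}$. By induction, the algorithm is well defined.

Every $b\in\mathcal B_n$ satisfies $\|b-x_n\|^2\le\|b-x_0\|^2-\|x_n-x_0\|^2$. The choices $b=x_\star$ and $b=x_{n+1}$ prove (3.1).

If $u_n=0$, then $f_{c(n)}\in F_{c(n)}(w_n)$ and $\mathcal A_n=H_0$. Hence $x_{n+1}=P_{\mathcal B_n}(x_0)=x_n$, and Step 4 changes nothing. This proves the second statement.

Finally, $x_{n+1}\in\mathcal A_n$ gives

$$-\eta^2\langle u_n,v_{i,n}\rangle\le\langle u_n,L_i(x_n-x_{n+1})\rangle\le\lambda d_n.$$

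The projection onto the unit ball is nonexpansive, so

$$\|v_{i,n+1}-z\|^2\le\|v_{i,n}-z\|^2-2\eta\langle u_n,v_{i,n}\rangle+2\eta\langle u_n,z\rangle+\eta^2.$$

These two inequalities give (3.2). ∎

*Stage $s$* consists of the iterations with $\delta_n=2^{-s}$, say $t_s\le n<t_{s+1}$. We call it *successful* if $Z=J$ at its last iteration.

**Proposition 3.2.** *The stages have the following properties.*

1. *$t_{s+1}\le8^s$, and an unsuccessful stage $s\geq1$ has at least $\frac78\,8^s$ iterations.*
2. *If stage $s$ is successful, then $\operatorname{dist}(L_ix_{t_{s+1}},S_i)\le2^{-s}$ for all $i\in J$.*
3. *A stage with $K$ active iterations has at most $M(K+1)$ iterations.*

*Proof.* We have $t_1=1$. If $t_s\le8^{s-1}$, then Step 5 ends stage $s$ when $n+1=8^s$, unless it has ended successfully before. The first statement follows by induction.

A successful stage ends with a run of idle iterations in which every index occurs. During this run, $x_n=x_{t_{s+1}}$, $w_n\in S_{c(n)}$ and $\|w_n-L_{c(n)}x_n\|\le2^{-s}$. This proves the second statement.

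Any $M$ consecutive idle iterations within a stage force $Z=J$. Thus each active iteration is immediately preceded in its stage by at most $M-1$ idle ones, and the final idle run has length at most $M$. This proves the third statement. ∎

We can now answer (Q1).

**Theorem 3.1.** *Under (O1)–(O4), for every index control mapping and every $x_0\in H_0$, the iterates of Algorithm 1 converge strongly to $P_\Xi(x_0)$.*

*Proof.* The proof consists of three claims.

**Claim 1.** *If a subsequence of $\{x_n\}$ converges weakly to some $p\in\Xi$, then $x_n\to x_\star$.*

By (3.1), $\|x_n-x_0\|$ is nondecreasing and at most $D$. Weak lower semicontinuity of the norm gives $D\le\|p-x_0\|\le\lim_n\|x_n-x_0\|$. Hence $\Delta_n\to0$, and (3.1) applies.

**Claim 2.** *Such a subsequence exists if infinitely many stages are successful.*

Along the successful stages, the bounded sequence $\{x_{t_{s+1}}\}$ has a subsequence converging weakly to some $p$. By Proposition 3.2(2) and the weak closedness of $S_i$, we have $L_ip\in S_i$ for all $i$.

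**Claim 3.** *Such a subsequence also exists if only finitely many stages are successful.*

Let $s$ be large and put $\eta=2^{-s/2}$. By Proposition 3.2(1), stage $s$ contains at least $4^s/2$ disjoint blocks of $2^s$ consecutive iterations. Since $\sum_nd_n^2\le D^2$, one of these blocks, say $I_s$, satisfies $\sum_{n\in I_s}d_n^2\le2D^24^{-s}$. The Cauchy–Schwarz inequality gives

$$\sum_{n\in I_s}d_n\le\sqrt2\,D\eta.\tag{3.4}$$

Let $a_s$ be the first element of $I_s$. Then

$$\|w_n-L_{c(n)}x_{a_s}\|\le\sqrt2\,\lambda D\eta+\eta^2\qquad\forall n\in I_s.\tag{3.5}$$

Pass to a subsequence of stages along which $x_{a_s}\rightharpoonup p$. Fix $i\in J$ and put $E_s=\{n\in I_s:c(n)=i\}$, so that $\lfloor2^s/M\rfloor\le|E_s|\le2^s$.

Suppose that $E_s$ contains an idle iteration for infinitely many of these $s$. The corresponding points $w_n\in S_i$ converge weakly to $L_ip$ by (3.5). Hence $L_ip\in S_i$.

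Otherwise, all iterations in $E_s$ are active for large $s$. Put $U_s=\sum_{n\in E_s}u_n$, and choose $z$ in the unit ball with $\langle U_s,z\rangle=-\|U_s\|$. Within $I_s$, the vector $v_{i,n}$ changes only at iterations in $E_s$. We may therefore telescope (3.2) over $E_s$. Together with (3.4), this gives

$$2\eta\|U_s\|\le4+|E_s|\eta^2+2\sqrt2\,\lambda D\le5+2\sqrt2\,\lambda D.$$

Consequently $\|U_s\|/|E_s|=O(2^{-s/2})$. In view of (3.5), Lemma 2.2 applies to $G=F_i-f_i$, $y_s=L_ix_{a_s}$ and the families $(w_n,g_n)_{n\in E_s}$. It yields $L_ip\in S_i$ again.

Since $i$ was arbitrary, $p\in\Xi$. This proves Claim 3 and the theorem. ∎

We turn to (Q2). If $D=0$, then $x_n=x_0$ for all $n$, so let $D>0$. The following two conditions involve the cost operators only through the sets $S_i$.

- **(G1)** There is $r>0$ such that each $S_i$ contains the closed ball of radius $r$ about some point $q_i$. We fix any $\kappa\ge1$ with
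$$\max_{i\in J}\|q_i-L_ix_\star\|+\lambda D\le\kappa r.$$
- **(G2)** There is $\mu\ge1$ such that
$$\operatorname{dist}(x,\Xi)\le\mu\max_{i\in J}\operatorname{dist}(L_ix,S_i)\qquad\text{whenever }\|x-x_\star\|\le D.$$

**Remark 3.1.** If $N=0$, then (G2) holds with $\mu=1$. For general $N$, both conditions follow from Slater's condition, namely that some $p\in H_0$ satisfies $L_ip\in\operatorname{int}S_i$ for all $i$.

Indeed, (G1) then holds with $q_i=L_ip$. For (G2) we use the classical argument of [16]. Let $\|x-x_\star\|\le D$ and $\varepsilon=\max_i\operatorname{dist}(L_ix,S_i)>0$. Write $L_ix=s_i+h_i$ with $s_i\in S_i$ and $\|h_i\|\le\varepsilon$. The point $x'=(rx+\varepsilon p)/(r+\varepsilon)$ satisfies

$$L_ix'=\frac{rs_i+\varepsilon(q_i+rh_i/\varepsilon)}{r+\varepsilon}\in S_i\qquad\forall i\in J.$$

Moreover, $\|x-x'\|\le\varepsilon\|x-p\|/r\le\kappa\varepsilon$, because $q_0=p$. So (G2) holds with $\mu=\kappa$.

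**Theorem 3.2.** *Assume (O1)–(O4), $D>0$, (G1) and (G2), and put*

$$\delta_*=\min\Big\{\frac r4,\ \frac1{16M^2\kappa^2},\ \frac{D^2}{16M^2},\ \frac1{18M\kappa^2\lambda^2D^2}\Big\}.$$

*Then the iterates of Algorithm 1 satisfy*

$$\|x_n-P_\Xi(x_0)\|\le25\,D\lambda\kappa\mu\sqrt{\frac Mn}\qquad\text{for all }n\ge16\,\delta_*^{-3}.\tag{3.6}$$

*Proof.* Let $s_*$ be the least integer with $2^{-s_*}\le\delta_*$. Then $s_*\geq4$ and $2^{s_*}<2/\delta_*$. For a stage $s\ge s_*$, write $\delta=2^{-s}$ and $\eta=\sqrt\delta$. Since $D\le\kappa r$, we have

$$\delta\le\frac r4,\qquad\eta\le\frac1{4M\kappa},\qquad\eta\le\frac D{4M}\le\frac{\kappa r}{4M}.\tag{3.7}$$

**Claim 1.** *For $s\ge s_*$,*

$$t_{s+1}-t_s\le\frac{9M^2\kappa}{\eta}+\frac{9M\kappa^2\lambda^2\Delta_{t_s}}{\delta^2}.\tag{3.8}$$

We compare $v_{i,n}$ with a vector pointing from $L_ix_n$ towards $q_i$. Put

$$z_{i,n}=\frac{q_i-L_ix_n}{\kappa r},\qquad\Phi_n=\sum_{i\in J}\|v_{i,n}-z_{i,n}\|^2.$$

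By (3.1) and (G1), $\|z_{i,n}\|\le1$. Hence $0\le\Phi_n\le4M$. Idle iterations leave $\Phi_n$ unchanged.

Let $n$ be an active iteration of stage $s$, and let $i=c(n)$. Applying (3.3) to $q=q_i+ru_n\in S_i$ gives $\langle u_n,q_i-L_ix_n\rangle\le-r+\delta\le-3r/4$. By (3.7),

$$2\eta\langle u_n,z_{i,n}\rangle+\eta^2\le-\frac{3\eta}{2\kappa}+\frac{\eta}{4\kappa}\le-\frac\eta\kappa.$$

For each $j\in J$, we have $\|z_{j,n+1}-z_{j,n}\|\le\lambda d_n/(\kappa r)$. All the vectors involved lie in the unit ball, so

$$\|v_{j,n+1}-z_{j,n+1}\|^2\le\|v_{j,n+1}-z_{j,n}\|^2+\frac{4\lambda d_n}{\kappa r}.$$

Combining these estimates with (3.2) for $z=z_{i,n}$, and then using (3.7), we obtain

$$\Phi_{n+1}\le\Phi_n-\frac\eta\kappa+\Big(\frac2\eta+\frac{4M}{\kappa r}\Big)\lambda d_n\le\Phi_n-\frac\eta\kappa+\frac{3\lambda}\eta d_n.$$

Let $K$ be the number of active iterations in the stage. By (3.1) and the Cauchy–Schwarz inequality, the sum of $d_n$ over these iterations is at most $\sqrt{K\Delta_{t_s}}$. Summing over the stage gives

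$$K\le\frac{4M\kappa}\eta+\frac{3\kappa\lambda}\delta\sqrt{K\Delta_{t_s}}\le\frac{4M\kappa}\eta+\frac K2+\frac{9\kappa^2\lambda^2\Delta_{t_s}}{2\delta^2}.$$

Thus $K\le8M\kappa/\eta+9\kappa^2\lambda^2\Delta_{t_s}/\delta^2$. Proposition 3.2(3) now gives (3.8).

**Claim 2.** *Every stage $s\ge s_*$ is successful.*

From (3.8), $\Delta_{t_s}\le D^2$ and $\delta\le\delta_*$, we get

$$\delta^3(t_{s+1}-t_s)\le9M^2\kappa\eta^5+9M\kappa^2\lambda^2D^2\delta\le\frac9{1024}+\frac12<\frac78.$$

By Proposition 3.2(1), the stage cannot be unsuccessful.

**Claim 3.** *Put $Q=M\kappa^2\lambda^2D\mu$. For $s>s_*$,*

$$\Delta_{t_s}\le4D\mu\,2^{-s}\qquad\text{and}\qquad t_{s+1}-t_s\le39\,Q\,2^s.$$

Stage $s-1$ is successful. Proposition 3.2(2) and (G2) give $\operatorname{dist}(x_{t_s},\Xi)\le2\mu\delta$. Hence

$$\Delta_{t_s}\le2D\big(D-\|x_{t_s}-x_0\|\big)\le2D\operatorname{dist}(x_{t_s},\Xi)\le4D\mu\delta.$$

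The second term in (3.8) is therefore at most $36Q/\delta$. By (3.7), the first term is $9M^2\kappa\eta/\delta\le\frac94M\kappa D/\delta\le3Q/\delta$. This proves the claim.

**Claim 4.** *Estimate (3.6) holds.*

Let $n\ge16\delta_*^{-3}$. Since $t_{s_*+1}\le8^{s_*}<8\delta_*^{-3}\le n/2$, iteration $n$ lies in a stage $s>s_*$. By Claim 3,

$$\frac n2\le t_{s+1}-t_{s_*+1}\le39Q\sum_{\sigma=s_*+1}^s2^\sigma\le78\,Q\,2^s.$$

Thus $2^{-s}\le156Q/n$, and

$$\|x_n-x_\star\|^2\le\Delta_{t_s}\le4D\mu\,2^{-s}\le\frac{624\,M D^2\lambda^2\kappa^2\mu^2}{n}.$$

Taking square roots completes the proof. ∎

The threshold $16\delta_*^{-3}$ has not been optimized. Like the constant in (3.6), it is the same for all cost operators having the given sets $S_i$.

### 3.2. Shrinking projection algorithm

The same construction works when all cuts are retained.

**Algorithm 2.** Put $\mathcal C_{-1}=H_0$ and run Algorithm 1 with the projection in Step 3 replaced by

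$$\mathcal C_n=\mathcal C_{n-1}\cap\mathcal A_n,\qquad x_{n+1}=P_{\mathcal C_n}(x_0).$$

**Theorem 3.3.** *Under (O1)–(O4), the iterates of Algorithm 2 converge strongly to $P_\Xi(x_0)$ for every index control mapping. Under the hypotheses of Theorem 3.2, they satisfy (3.6).*

*Proof.* By (3.3), $\Xi\subset\mathcal C_n$, so the algorithm is well defined. Since $x_n=P_{\mathcal C_{n-1}}(x_0)$, inequality (2.1) gives $\mathcal C_{n-1}\subset\mathcal B_n$. Hence $x_\star,x_{n+1}\in\mathcal A_n\cap\mathcal B_n$. At an idle iteration, $\mathcal C_n=\mathcal C_{n-1}$ and $x_{n+1}=x_n$.

These are the only properties of Step 3 needed for the three statements of Proposition 3.1. The proofs of Proposition 3.2 and of Theorems 3.1 and 3.2 use Step 3 only through those statements, so they apply unchanged. ∎

**Remark 3.2.** If $T_i:H_i\to H_i$ is continuous and pseudocontractive, then $F_i=I-T_i$ satisfies (O2). With $f_i=0$, both algorithms solve the consistent split common fixed point problem with multiple output sets for such mappings. This includes nonexpansive mappings and, with $T_i=P_{S_i}$, the split feasibility problem.

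**Remark 3.3.** Let $\varphi_i:H_i\to\mathbb R$ be continuous and convex, and take $F_i=\partial\varphi_i$ and $f_i=0$. Both algorithms then solve the consistent split common minimum point problem. They use one subgradient direction per iteration, and need neither function values nor the minimal values of the $\varphi_i$.

### 3.3. Optimality of the rate

Let $N=1$, $H_0=H_1=\ell^2$, $L_1=I$, $f_0=f_1=0$ and $x_0=0$. A *deterministic $n$-query method* knows $F_0$ completely, asks $n$ questions about $F_1$, and returns a point $\hat x$. Each question may depend on the earlier answers. It asks either for a value $F_1(y)$ or for the solution $z$ of $z+tF_1(z)=y$, where $y\in\ell^2$ and $t>0$ are arbitrary. This class includes the implicit steps (1.1) with any deterministic inertial rule.

The following proof adapts the resisting oracle of Nemirovski and Yudin [13]. Rapidly decreasing weights make it resist resolvents as well.

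**Theorem 3.4.** *Let $\kappa,\mu\ge4$ and $n\ge(\kappa\mu/16)^2$. For every deterministic $n$-query method there is a consistent problem of the above form, with $1$-cocoercive $F_0$ and $F_1$, such that $2/3\le D^2\le1$, conditions (G1) and (G2) hold with $r=1$ and the given $\kappa,\mu$, and*

$$\|\hat x-P_\Xi(x_0)\|\ge\frac{\kappa\mu}{64\sqrt n}.$$

*Proof.* Put $a=\kappa/4$ and $b=\mu/4$, so that $a,b\ge1$ and $n\ge a^2b^2$. Fix orthonormal vectors $e,e'$, and let

$$S_0=\{x:\langle e-be',x\rangle\ge1\},\qquad F_0=I-P_{S_0}.$$

We shall choose weights $\gamma_1,\dots,\gamma_{2n}>0$ and vectors $e_1,\dots,e_{2n}$ that extend $e,e'$ to an orthonormal family. Write $t_+=\max\{t,0\}$ and define

$$\ell_j(x)=\langle ae_j-e',x\rangle,\qquad\varphi_j(x)=\max_{1\le l\le j}\gamma_l\,(\ell_l(x)_+)^2,\qquad\varphi=\varphi_{2n}.$$

Take $F_1=I-\operatorname{prox}_\varphi$. Then $S_1=\{x:\ell_j(x)\le0,\ 1\le j\le2n\}$.

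Every answer is determined by a point $\operatorname{prox}_{\sigma\varphi}(y)$ with $\sigma\ge1$. For a value of $F_1$, take $\sigma=1$. For a resolvent, let $p=\operatorname{prox}_{(1+t)\varphi}(y)$ and $z=(y+tp)/(1+t)$. Then $z-p\in\partial\varphi(p)$, so $F_1(z)=z-p$ and $z+tF_1(z)=y$.

Put $\gamma_0=1$. When the $j$-th question $(y_j,\sigma_j)$ is asked, choose a unit vector $e_j$ orthogonal to $e,e',e_1,\dots,e_{j-1}$ and to $y_1,\dots,y_j$. Set

$$\gamma_j=\min\Big\{\frac{\gamma_{j-1}}4,\ \frac1{2\sigma_ja^2}\Big\},$$

and answer using $p_j=\operatorname{prox}_{\sigma_j\varphi_j}(y_j)$. Once $\hat x$ has been returned, choose the remaining orthonormal vectors $e_{n+1},\dots,e_{2n}$ orthogonal also to $y_1,\dots,y_n$ and $\hat x$. Put $\gamma_j=\gamma_{j-1}/4$ for $j>n$.

**Claim 1.** *All answers are correct for the final function $\varphi$.*

Fix $j\le n$. The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients. Hence there are $\theta_l\in[0,1]$ with

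$$y_j-p_j=2\sigma_j\sum_{l\le j}\theta_l\gamma_l\,\ell_l(p_j)_+\,(ae_l-e').$$

Since $y_j\perp e_l$ for $l\ge j$, we obtain $\langle p_j,e_l\rangle=0$ for $l>j$, and

$$-a\langle p_j,e_j\rangle\le2\sigma_j\gamma_ja^2\,\ell_j(p_j)_+\le\ell_j(p_j)_+.$$

For $l>j$, it follows that $\ell_l(p_j)=\ell_j(p_j)-a\langle p_j,e_j\rangle\le2\ell_j(p_j)_+$. As $\gamma_l\le\gamma_j/4$, we conclude that $\varphi(p_j)=\varphi_j(p_j)$. Since $\varphi\ge\varphi_j$ everywhere, $p_j$ also minimizes $\sigma_j\varphi+\frac12\|\cdot-y_j\|^2$.

**Claim 2.** *The bounds on $D$ and on the error hold.*

Put $\Gamma=a^2b^2+a^2+2n\le4n$ and

$$\bar x=\frac{a^2+2n}\Gamma\,(e-be')+\frac b\Gamma\sum_{j=1}^{2n}(e'-ae_j).$$

Then $\langle\bar x,e'\rangle=-a^2b/\Gamma$ and $\langle\bar x,e_j\rangle=-ab/\Gamma$. So all the inequalities defining $S_0$ and $S_1$ hold at $\bar x$ with equality. Moreover, $\bar x$ is a positive combination of their inward normals. By (2.1), $\bar x=P_\Xi(0)=x_\star$. Consequently,

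$$D^2=\langle\bar x,\bar x\rangle=\frac{a^2+2n}\Gamma\in\Big[\frac23,1\Big].$$

Since $\hat x\perp e_j$ for $j>n$,

$$\|\hat x-x_\star\|\ge\frac{ab\sqrt n}\Gamma\ge\frac{ab}{4\sqrt n}=\frac{\kappa\mu}{64\sqrt n}.$$

**Claim 3.** *Conditions (G1) and (G2) hold.*

The unit balls about $q_0=2(e-be')/\sqrt{1+b^2}$ and $q_1=\sqrt{1+a^2}\,e'$ lie in $S_0$ and $S_1$, respectively. Also $\|q_i-x_\star\|+D\le\|q_i\|+2\le4a=\kappa$. This is (G1).

Given $x$, let $\varepsilon=\max_i\operatorname{dist}(x,S_i)$ and $x'=P_{S_1}(x)$. Then $\operatorname{dist}(x',S_0)\le2\varepsilon$. The set $S_1$ is invariant under translation along $e$, so $x'+2\varepsilon\sqrt{1+b^2}\,e\in\Xi$. Hence

$$\operatorname{dist}(x,\Xi)\le\big(1+2\sqrt{1+b^2}\big)\varepsilon\le4b\varepsilon=\mu\varepsilon,$$

which is (G2). ∎

**Remark 3.4.** Let $M\ge2$, and let $c(n)=1$ exactly when $M$ divides $n$. A method following this control asks $\lceil n/M\rceil$ questions about $F_1$ in $n$ iterations. For large $n$, its worst-case error is therefore at least $\kappa\mu/(64\sqrt{\lceil n/M\rceil})$. Thus the joint dependence of (3.6) on $n$, $M$, $\kappa$ and $\mu$ is optimal up to an absolute factor. The hard problem depends on $n$ and on the method. No lower bound is claimed in a fixed finite dimension.

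**Remark 3.5.** Taking $(\kappa,\mu)=(4\sqrt n,4)$ or $(4,4\sqrt n)$ in Theorem 3.4 gives an error of at least $1/4$ after $n$ questions. Hence neither (G1) nor (G2) alone gives a uniform rate for any deterministic method.

## 4. Examples

The following two examples compare the methods analytically.

**Example 4.1.** Let $N=1$, $H_0=\mathbb R$, $H_1=\mathbb R^2$, $F_0=0$, $f_0=0$ and $f_1=0$. Put $L_1x=(x,0)$ and $F_1(w_1,w_2)=(-w_2,w_1)$. The operator $F_1$ is linear and monotone, and $\Xi=\{0\}$.

Since $L_1^*F_1L_1=0$, step (1.1) always gives $z_n=y_n$. Both algorithms of [12] therefore stay at $x_0$, which is not a solution if $x_0\neq0$. Algorithms 1 and 2 above converge to $0$ by Theorems 3.1 and 3.3.

**Example 4.2.** Let $N=0$, $H_0=\mathbb R$, $f_0=0$ and $F_0(x)=\varepsilon\min\{x-1,0\}$ with $0<\varepsilon\le1$. Each of these operators is $1$-cocoercive, and $\Xi=[1,\infty)$. Fix any coefficients $\varrho_{t,n}$, and start either algorithm of [12] from $x_{-k}=\dots=x_0=0$.

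If $y_n\ge1$, then $x_{n+1}=x_n$. Otherwise $z_n=(y_n+\varepsilon)/(1+\varepsilon)$ and $x_{n+1}=\max\{x_n,(y_n+z_n)/2\}$. In both cases,

$$0\le x_n\le x_{n+1}\le\Big(1+\sum_{t=1}^k|\varrho_{t,n}|\Big)x_n+\varepsilon.$$

For each fixed $n$, it follows that $x_n\to0$ as $\varepsilon\to0$. Hence

$$\sup_{0<\varepsilon\le1}|x_n-P_\Xi(x_0)|=1\qquad\text{for every }n.$$

The iterates of Algorithms 1 and 2 above do not depend on $\varepsilon$, and their error is $O(n^{-1/2})$ by Theorems 3.2 and 3.3.

## 5. Conclusions

The strong convergence obtained in [12] can be achieved without cocoercivity and without the implicit step. Under the same index controls, one evaluation per iteration suffices for every consistent problem with maximal monotone cost operators of full domain.

Under the geometric conditions (G1) and (G2), the same algorithms converge at the rate $O(n^{-1/2})$, uniformly over the cost operators and without knowledge of any geometric constant. This is the best dimension-free worst-case rate for deterministic methods. When some $S_i$ has empty interior, as for a hyperplane, we assert strong convergence only.
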